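\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\pit}{\pi_{target}}
\newcommand{\ph}{\hat{\pi}}
\newcommand{\Fh}{\widehat{F}}

\title{Recombinant GFlowNets with Optimal Buffer Size\\ and Global TV Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative Flow Networks (GFlowNets) are often trained by sampling backward from a
buffer of discovered objects. Recent certificates turn a small training loss into a
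bound on the Total Variation (TV) error. They do not show that a small loss can be
reached, and when backward sampling starts from a buffer they certify only the buffer.
We prove that a small buffer yields a globally accurate GFlowNet in polynomial time
whenever little information passes from the current state to the remaining actions.
Let $L$ be the trajectory length, let the \emph{width} $W$ be one plus the largest such
$\chi^2$-information, and let the buffer be drawn from any distribution that dominates
$1/C$ times the target. A single backward sweep, with a buffer of size
$O(CLW/\varepsilon)$, produces a forward policy with expected TV error at most
$\varepsilon$. This size is optimal up to a logarithmic factor among all learners that
make polynomially many reward calls. The reward is a black box. It may have
exponentially many modes and arbitrary contrast, and no mixing or realizability
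assumption is made. The policy calls the reward while generating, which we show is
unavoidable. For an arbitrary reward, a resampled version attains error
$\mathrm{OPT}+\varepsilon$ in polynomial time, where $\mathrm{OPT}$ is the distance to
the nearest law of width $W$.
\end{abstract}

\section{Introduction}

A GFlowNet builds an object through a sequence of actions, with the aim of producing
each object in proportion to its reward \cite{bengio21,bengio23}. It is trained by
reducing violations of a balance condition such as trajectory balance (TB)
\cite{malkin22}. Lei et al.\ \cite{lei26} showed that small TB losses on both
forward-sampled and target-sampled trajectories certify a small TV error, with a
sample size that does not depend on the number of states. They also found that backward
sampling from a buffer of high-reward objects greatly improves mode discovery.

Two gaps separate these results from a guarantee for training. First, the certificate is
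conditional on a small loss, and it is vacuous on the hardest tasks on which it was
evaluated. Second, when a buffer replaces the target, the certificate covers only the
objects in the buffer. If the target has exponentially many modes of similar mass, these
objects carry a vanishing fraction of the reward. This leads to our question:
\emph{When is a finite buffer enough to train a GFlowNet that is accurate on the whole
space, and how large must the buffer be?}

Some structure is needed. Under cryptographic assumptions, learning to sample can be
intractable even with target samples and a full description of the reward
\cite{risteski26}. We identify a sufficient condition that concerns only the target: at
each step, the current state should carry limited information about the remaining
actions. A continuation that matters for a typical state then also matters for one of
a few stored states. The buffer can therefore be used to select continuations, and the
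reward can weigh those continuations at states that were never stored. The resulting
policy reaches new modes by recombination. Our contributions are:

\begin{enumerate}
\item We give a polynomial-time training procedure with a global TV guarantee for every
reward of polynomial width. It needs neither exact target samples nor the density of
the exploration distribution (Theorem~\ref{thm:main}).
\item We show that its buffer size $O(CLW/\varepsilon)$ is optimal up to a logarithmic
factor, and that the buffer alone or the reward alone requires exponential resources
(Theorem~\ref{thm:lower}).
\item Without any assumption on the reward or the explorer, we show that a resampled
version recovers every low-width part of the target that the explorer covers. This also
holds for tree-structured objects (Theorems~\ref{thm:agnostic} and~\ref{thm:tree}).
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

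\paragraph{Notation.}
The state graph is a finite DAG with layers
$\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_L=\mathcal X$. Edges join consecutive
layers, and every state lies on a complete trajectory $\tau=(s_0,\dots,s_L)$. The edges
leaving a state carry distinct labels from an action set $\Sigma$ of size $q$, and $sa$
is the child of $s$ along label $a$. We identify a trajectory with its word of actions.
The reward $R$ is positive on $\mathcal X$, with $Z^*=\sum_xR(x)$ and $\pit=R/Z^*$.

We fix any positive backward policy, where $P_B(s,s')$ is the probability of the parent
$s$ given $s'$. For $\tau$ ending at $x$, put $R(\tau)=R(x)P_B(\tau\mid x)$ and
$\ph(\tau)=R(\tau)/Z^*$. A forward policy $P_F$ has terminal law $P_T$. A DAG without
layers fits this setting after it is unrolled into its tree of partial trajectories,
padded with a stop action, with leaf rewards $R(\tau)$.
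Appendix~\ref{app:notation} lists the symbols.

\paragraph{Continuations.}
A \emph{continuation} at step $t$ is a word $v\in\Sigma^{L-t}$. If $v$ can be executed
from $s\in\mathcal S_t$, let $R(s,v)$ be the reward of the resulting object times the
product of $P_B$ over the edges traversed. Otherwise let $R(s,v)=0$. Thus
\begin{equation}\label{eq:rec}
R(s,av)=P_B(s,sa)\,R(sa,v),\qquad R(x,\varnothing)=R(x).
\end{equation}
The true flow through $s$ is $F(s)=\sum_vR(s,v)$. Write $v_t$ for the last $L-t$ actions
of a trajectory. The backward paths from $s$ to $s_0$ have total probability one, so
under $\ph$ the pair $(s_t,v_t)$ has law $R(s,v)/Z^*$. We denote its marginals by
$\mu_t(s)=F(s)/Z^*$ and $\nu_t(v)$, and its conditional law by $\ph(v\mid s)=R(s,v)/F(s)$.

\paragraph{Access Model.}
A \emph{buffer} is a list of trajectories $\tau^1,\dots,\tau^m$, with states $s^i_t$. A
list of objects becomes a buffer by backward sampling with $P_B$. An \emph{evaluation}
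computes one value $R(s,v)$, using at most one reward call and $L$ steps in the graph.
We count real arithmetic at unit cost.

\paragraph{Training Loss and TV Error.}
The TB loss is $\mathcal L_{TB}(\tau)=\log^2\big(ZP_F(\tau)/R(\tau)\big)$, read as
$+\infty$ when $ZP_F(\tau)=0$. We will bound the \emph{flow error}
\begin{equation}\label{eq:D}
D=\frac1{Z^*}\sum_\tau\big|ZP_F(\tau)-R(\tau)\big| .
\end{equation}
The triangle inequality gives $|Z/Z^*-1|\le D$ and then $\|P_F-\ph\|_1\le2D$. Hence
\begin{equation}\label{eq:TVD}
\TV(P_T,\pit)\le\TV(P_F,\ph)\le D .
\end{equation}

\section{On the Width and Trainability of GFlowNets}

Section~\ref{sec:width} defines width and shows that it can be far smaller than the number
of modes. Section~\ref{sec:main} gives the algorithm, bounds its error for an arbitrary
buffer (Theorem~\ref{thm:any}), and determines the required buffer size
(Theorems~\ref{thm:main} and~\ref{thm:lower}). Section~\ref{sec:agnostic} removes the
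assumptions on the reward and the explorer. Section~\ref{sec:apps} returns to loss spikes,
certification and incremental mode coverage. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Many Modes Can Pass Through a Narrow Bottleneck}\label{sec:width}

\begin{definition}[Width]\label{def:width}
Let $\pi'$ be a law on trajectories, and let $\pi'_t$ be the law of $(s_t,v_t)$ under it,
with marginals $\mu'_t$ and $\nu'_t$. The width of $\pi'$ is
\begin{equation}\label{eq:width}
W(\pi')=\max_t\sum_{s,v}\frac{\pi'_t(s,v)^2}{\mu'_t(s)\,\nu'_t(v)},
\end{equation}
where zero terms are omitted. The width of a reward is $W(R)=W(\ph)$.
\end{definition}

The sum in \eqref{eq:width} is $1+\chi^2(\pi'_t\,\|\,\mu'_t\otimes\nu'_t)$, so its
logarithm is a R\'enyi mutual information of order two. For sequences generated from left
to right, polynomial width means that each prefix shares $O(\log L)$ bits of this
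information with its suffix. This is a classical counterpart of an area law. The width is at
most the number of states in the largest layer, and it can be exponentially smaller.

\begin{proposition}[Rewards of small width]\label{prop:width}
\leavevmode
\begin{enumerate}
\item[(a)] If the matrix $[R(s,v)]_{s\in\mathcal S_t,\,v}$ has rank at most $r$ for every
$t$, then $W(R)\le r$.
\item[(b)] $W(R_1+\dots+R_k)\le\sum_jW(R_j)$ for nonzero rewards $R_j\ge0$.
\item[(c)] $W(gR)\le\kappa^2W(R)$ for every function $g:\mathcal X\to[1,\kappa]$.
\item[(d)] For left-to-right generation, a product of rewards on consecutive disjoint
blocks has the largest of their widths.
\end{enumerate}
\end{proposition}

Part (a) covers hidden Markov models and tensor trains. Part (c) shows that the class is
nonparametric, since $g$ is arbitrary and may couple all coordinates.

\begin{remark}[Exponentially many modes]\label{rmk:blocks}
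Split a sequence into $b$ blocks. Give each block an equal mixture of $k$ sharply peaked,
well separated product laws. Multiply the product of these mixtures by any $g$ with
values in $[1,2]$. The target has $k^b$ modes of comparable mass, and the barriers between
them can be arbitrarily high. Its width is at most $4k$.
\end{remark}

\subsection{The Link Between a Finite Buffer and Global TV Error}\label{sec:main}

Dynamic programming would compute $F(s)$ by summing over all continuations.
Algorithm~\ref{alg:sweep} keeps a small weighted set of them. Moving backward, it extends
each retained continuation by every action and then thins the result at random. A
continuation is likely to survive if it carries a noticeable share of the estimated flow
of some buffer state. Each buffer state has its own budget $N$, so useless buffer entries
cost time but cannot crowd out useful ones.

\begin{algorithm}[ht]
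\caption{Recombinant GFlowNets: the backward sweep}\label{alg:sweep}
\begin{algorithmic}[1]
\Require Buffer $\tau^1,\dots,\tau^m$; budget $N\ge1$.
\State $w_L(\varnothing)\gets1$.
\For{$t=L-1,\dots,1$}
\State $w_t^+(av)\gets w_{t+1}(v)$ for all $a\in\Sigma$; let $V$ be the support of $w_t^+$.
\State For $v\in V$, with the convention $0/0=0$, set
\[
p(v)\gets\min\Big\{1,\ \frac1{|V|}+N\sum_{i=1}^m
\frac{w_t^+(v)R(s_t^i,v)}{\sum_{v'}w_t^+(v')R(s_t^i,v')}\Big\}.
\]
\State Independently for $v\in V$, set $w_t(v)\gets w_t^+(v)/p(v)$ with probability $p(v)$.
\State Set all other values of $w_t$ to $0$.
\EndFor
\State $w_0(av)\gets w_1(v)$ for all $a\in\Sigma$; $w_0^+\gets w_0$.
\State \Return $w_0,\dots,w_L$.
\end{algorithmic}
\end{algorithm}

The weights define a GFlowNet on the entire graph. For $s\in\mathcal S_t$, put
\begin{equation}\label{eq:policy}
\Fh(s)=\sum_vw_t(v)R(s,v),\qquad
P_F(s,sa)\propto P_B(s,sa)\,\Fh(sa),\qquad Z=\Fh(s_0).
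\end{equation}
If $\Fh$ vanishes on all children of $s$, let $P_F(s,\cdot)$ be uniform. Since
$\sum_vp(v)\le mN+1$, the sweep takes at most $Lqm(mN+1)$ evaluations in expectation.
It is run once. Each later sample takes at most $Lq(mN+1)$ evaluations in expectation and
comes with its exact probability $P_F(\tau)$.

\begin{theorem}[Buffer-to-TV bound]\label{thm:any}
Fix any reward, any buffer and any $K>0$. Let $G_t(v)=\sum_{i}\ph(v\mid s_t^i)$, and define
the uncovered mass
\[
\eta_K=\sum_{t=1}^{L-1}\sum_{s\in\mathcal S_t}\mu_t(s)\sum_v
\big(\ph(v\mid s)-KG_t(v)\big)_+ .
\]
Then the GFlowNet \eqref{eq:policy} satisfies
\[
\E\,\TV(P_T,\pit)\le\E D\le2\eta_K+L\sqrt{mK/N}.
\]
\end{theorem}

The reward mass of the buffer does not appear in this bound. The errors add across layers
and do not compound, because every continuation has expected weight one at every layer,
whatever happened earlier in the sweep.

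It remains to control $\eta_K$. We allow the explorer to adapt as it fills the buffer.

\begin{definition}[Exposure]\label{def:exposure}
Two states of $\mathcal S_t$ have the same \emph{type} if they have the same law
$\ph(\cdot\mid s)$. Let $\rho_i$ be the conditional law of $\tau^i$ given the earlier history
of the explorer. The buffer has \emph{exposure} $\lambda$ if, almost surely, for every $t$
and every type $\theta\subseteq\mathcal S_t$,
\[
\sum_{i=1}^m\rho_i(s_t\in\theta)\ge\lambda\,\mu_t(\theta).
\]
\end{definition}

For example, backward sampling from $m$ independent objects with law $\rho\ge\pit/C$ gives
exposure $m/C$. The definition is much weaker than this. Each $\rho_i$ may be collapsed on
one mode. In Remark~\ref{rmk:blocks} with $g=1$, it suffices to explore one block at a
time, although almost all modes are then never visited.

\begin{theorem}[Polynomial-time training from a finite buffer]\label{thm:main}
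If $W(R)\le W$ and the buffer has exposure $\lambda$, then
\begin{equation}\label{eq:main}
\E\,\TV(P_T,\pit)\le\E D\le\frac{9LW}{\lambda}+L\sqrt{\frac mN},
\end{equation}
where the expectation is over the buffer and the sweep. In particular, let
$0<\varepsilon<1$, draw the buffer objects independently from any $\rho\ge\pit/C$, and take
\[
m=\lceil18\,CLW/\varepsilon\rceil,\qquad N=\lceil4L^2m/\varepsilon^2\rceil .
\]
Then training takes $O(qL^3m^3/\varepsilon^2)$ expected evaluations, and
\[
\E\,\TV(P_T,\pit)\le\varepsilon,\qquad \E\,|Z/Z^*-1|\le\varepsilon .
\]
\end{theorem}

The TV error in \eqref{eq:main} is measured with the trained policy held fixed. Replaying
the buffer would have error close to one on the target of Remark~\ref{rmk:blocks} when
$k^b\gg m$.

For the converse, consider binary strings of length $L$ generated from left to right. A
\emph{learner with budget $T$} receives $m$ independent draws from $\rho$ and outputs a
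sampler, whose law we again call $P_T$. Its computation is unrestricted. Training and the
generation of one sample together make at most $T$ reward calls.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Let $W\ge2$ be an integer, $C\ge1$ and $0<\varepsilon<1/12$. Suppose that
$\ell=\lceil\log_2((T+1)LW/\varepsilon)\rceil$ is at most $L$. If a learner with budget $T$
achieves $\E\,\TV(P_T,\pit)\le\varepsilon$ for every reward of width at most $W$ and every
$\rho\ge\pit/C$, then
\[
m>\frac{C\,(W-1)\,\lfloor L/\ell\rfloor}{24\,\varepsilon}.
\]
\item[(b)] If the output sampler makes no reward calls, then for some reward of width at
most $3$, even with $\rho=\pit$,
\[
\E\,\TV(P_T,\pit)\ge\tfrac14\big(1-(m+T)\,2^{1-L}\big).
\]
\end{enumerate}
\end{theorem}

Algorithm~\ref{alg:sweep} has a fixed polynomial budget if we abort it whenever a thinning
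step retains more than $L(mN+1)/\varepsilon$ continuations. By Markov's inequality this
adds at most $\varepsilon$ to the error. For a polynomial budget,
$\ell=O(\log(CLW/\varepsilon))$. So in the range $\ell\le L$, the optimal buffer size is
$\widetilde\Theta(CLW/\varepsilon)$, jointly in all four parameters.

With $m=0$, part (a) shows that reward calls alone require $T+1>\varepsilon2^L/(LW)$. With
$T=0$, part (b) shows that samples alone must be exponentially many. Part (b) also shows
that the reward calls in \eqref{eq:policy} cannot be removed in general.

\subsection{Resampling: Fidelity for Arbitrary Rewards}\label{sec:agnostic}

A reward may be only partly of small width, and an explorer may find only part of it. The
\emph{resampled sampler} handles both cases. For each sample it reruns
Algorithm~\ref{alg:sweep} on the same buffer with fresh randomness, and outputs $\tau$ with
probability $w_0(\tau)R(\tau)/Z$. If $Z=0$ it outputs any trajectory. Let $Q$ be its law
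given the buffer, and let $Q_T$ be the terminal marginal.

\begin{theorem}[Recovery of every covered low-width part]\label{thm:agnostic}
Let $R$ be any reward, and draw the buffer independently from any law $\rho$ on
trajectories. For every $C\ge1$ and every law $\pi'$ of width at most $W$,
\begin{equation}\label{eq:agnostic}
\E\sum_\tau\Big(\min\{\ph(\tau),\pi'(\tau),C\rho(\tau)\}-Q(\tau)\Big)_+
\le5L\Big(\frac{CW}{m}\Big)^{1/3}+2L\sqrt{\frac mN}.
\end{equation}
In particular, if $\rho\ge\ph/C$, $m\ge CW(10L/\varepsilon)^3$ and
$N\ge16L^2m/\varepsilon^2$, then
\[
\E\,\TV(Q_T,\pit)\le\inf_{W(\pi')\le W}\TV(\ph,\pi')+\varepsilon .
\]
\end{theorem}

The approximation error has coefficient one, for every trajectory length. The algorithm
does not know $\pi'$, and the rest of the reward may be adversarial and carry most of the
mass.

The result is not tied to a linear order of construction. Let $\mathcal X=\Sigma^L$, and
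fix a rooted binary tree whose leaves are the coordinates. Identify each node with the set
$I$ of leaves below it. The \emph{hierarchical width} of a law on $\mathcal X$ is defined
as in \eqref{eq:width}, using the pairs $(x_{I^c},x_I)$ for the non-root nodes $I$. By the
proof of Proposition~\ref{prop:width}(a), it is at most $r$ for a latent tree model on this
tree with $r$ hidden values per node.

Given objects $x^1,\dots,x^m$, the \emph{tree sweep} moves from the leaves to the root. At
a leaf, $w_I^+\equiv1$. At a node with children $I'$ and $I''$,
$w_I^+=w_{I'}\otimes w_{I''}$. At each non-root node, $w_I^+$ is thinned to $w_I$ as in
Algorithm~\ref{alg:sweep}, with $R(x^i_{I^c},v)$ in place of $R(s_t^i,v)$. At the root, an
object $x$ is output with probability proportional to $w^+(x)R(x)$, or arbitrarily if all
these weights vanish.

\begin{theorem}[Tree-structured objects]\label{thm:tree}
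Let $R$ be any reward, and draw $x^1,\dots,x^m$ independently from any law $\rho$. The tree
sweep makes at most $2Lm\max\{q,(mN+1)^2\}$ reward calls in expectation. Let $Q$ be its
output law given the buffer. For every $C\ge1$ and every $\pi'$ of hierarchical width at
most $W$,
\[
\E\sum_x\Big(\min\{\pit(x),\pi'(x),C\rho(x)\}-Q(x)\Big)_+
\le10L\Big(\frac{CW}{m}\Big)^{1/3}+4L\sqrt{\frac mN}.
\]
\end{theorem}

\subsection{Applications to GFlowNets Training: Stability and Certification}\label{sec:apps}

\paragraph{Loss Spikes and Certificates.}
Lei et al.\ \cite{lei26} cap the TB loss at $c^2$ by adding a \emph{reference flow}
$\delta_c(\tau)$ to both $ZP_F(\tau)$ and $R(\tau)$, using the least nonnegative amount that
suffices. Their Theorem~3.6 gives the following certificate. Draw $n$ trajectories from
$P_F$ and $n$ from $\ph$, all independently, and let $\hat c$ be the largest observed
$\sqrt{\mathcal L_{TB}}$. Then, with confidence $1-2\alpha$,
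\[
\TV(P_T,\pit)\le\mathcal B:=e^{2\hat c}-1+2\log(1/\alpha)/n .
\]
Theorem~\ref{thm:main} makes this certificate small after polynomially much training.

\begin{corollary}[The certificate is attained]\label{cor:cert}
Suppose that $\E D\le\varepsilon$, as in Theorem~\ref{thm:main}. For every $c\in(0,1]$,
\[
\E\,\ph(\mathcal L_{TB}>c^2)\le\frac{2\varepsilon}c,\qquad
\E\,P_F(\mathcal L_{TB}>c^2)\le\frac{3\varepsilon}c,\qquad
\E\sum_\tau\frac{\delta_c(\tau)}{Z^*}\le\frac\varepsilon c .
\]
Moreover, let $d\in(0,1]$, $\alpha\in(0,1/2)$ and $n=\lceil4\log(1/\alpha)/d\rceil$. If
$\varepsilon\le\alpha d/(30n)$, then $\mathcal B\le d$ with probability at least $1-\alpha$.
\end{corollary}

\paragraph{Incremental Mode Coverage.}
When new reward is added to a fitted model, the largest loss is governed by the worst ratio
of old to new reward, and so it can be arbitrarily large \cite[Proposition~3.4]{lei26}. The
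cost of retraining need not depend on this ratio. Suppose $R=R_1+\dots+R_k$, and let the
buffer hold $\lambda$ independent draws from each normalized $R_j$. Its exposure is
$\lambda$, whatever the relative masses. Proposition~\ref{prop:width}(b) and
Theorem~\ref{thm:main} then bound the expected TV error by
$9L\sum_jW(R_j)/\lambda+L\sqrt{k\lambda/N}$.

\paragraph{Generation Without Reward Calls.}
For rewards of exactly low rank, the obstruction in Theorem~\ref{thm:lower}(b) disappears.
The next statement follows from a basis argument that is standard in automata learning
\cite{beimel00,kakade23}.

\begin{proposition}[Compiling the policy]\label{prop:compile}
Suppose that every matrix in Proposition~\ref{prop:width}(a) has rank at most $r$. From $n$
rollouts of \eqref{eq:policy} and polynomially many further evaluations, one can construct
a policy that keeps at most $r$ real numbers besides the current state and never calls the
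reward. Its expected TV distance from $P_F$ is at most $Lr/(n+1)$.
\end{proposition}

\section{Related Work}

\paragraph{Theoretical Analysis of GFlowNets.}
Our starting point is the work of Lei et al.\ \cite{lei26}, from which we take the setting
of backward sampling from a buffer, the reference flow and the certificate. Silva et al.\
\cite{silva25} relate flow imbalance to TV error, and the telescoping step in our proof of
Theorem~\ref{thm:any} is an inequality of that kind. Hu et al.\ \cite{hu26} prove convergence
rates for stochastic gradient training. They assume uniform coverage and a well-conditioned
Fisher matrix, and their error has a floor set by the parameterization. The training rates
of Brunswic \cite{brunswic26} depend on the mixing of the backward chain. These works analyze
gradient methods, which we do not. To our knowledge, they and other earlier analyses give
no polynomial-time global guarantee for a nonparametric class of rewards with exponentially
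many separated modes.

\paragraph{Learning to Sample.}
Koehler, Lee and Vuong \cite{koehler24} start a Markov chain from data, with a sample size
that grows with the number of slow modes. That number is exponential in
Remark~\ref{rmk:blocks}. The two conditions are incomparable, since a rapidly mixing target
can have large width. Risteski and Vuong \cite{risteski26} prove the hardness result quoted
in the introduction. Kakade et al.\ \cite{kakade23} and Liu and Moitra \cite{liu25} learn
low-rank sequence models from conditional probabilities or conditional samples. In our
setting the conditional laws are exactly what is missing. Tensor-train cross approximation
\cite{oseledets10} also evaluates a black box on spliced prefixes and suffixes, but relies
on low-rank interpolation, which small width does not provide.

\paragraph{Particle Methods.}
Algorithm~\ref{alg:sweep} combines known devices. Extending by all actions and thinning
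without bias follows Fearnhead and Clifford \cite{fearnhead03}. Retaining an item according
to its share of several sums is sensitivity sampling \cite{langberg10}. The closest
algorithmic idea is replica conditional SMC \cite{shestopaloff19}, which uses other
trajectories as lookahead in state-space models and is shown to preserve the target.
Golowich et al.\ \cite{golowich26} bound the TV error of SMC by a sum of per-step coverage
terms, much as Theorem~\ref{thm:any} does, when an approximate value function is supplied.
Here only terminal rewards are available. What is new is that a buffer of optimal size
provides enough lookahead for every reward of small width, and that one set of particles
defines an accurate policy on the whole graph.

\section{Conclusion and Discussion}

For rewards of width $W$, a buffer of size $\widetilde\Theta(CLW/\varepsilon)$ is necessary
and sufficient for global accuracy with polynomially many reward calls. The resulting
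GFlowNet rarely has loss spikes and passes the existing TV certificate.

The results have limits. Width depends on the order of construction, and it is exponential
for many targets. The explorer must supply exposure, and an independent certificate still
needs target samples. The number of evaluations is a polynomial of high degree, which we
have not optimized, and we report no experiments. It remains open whether a good order or
tree can be found efficiently from the buffer, and whether gradient training of a neural
policy can match Theorem~\ref{thm:main}.

\appendix
\section{Notation}\label{app:notation}

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Symbol} & \textbf{Definition}\\
\midrule
$L,\ q$ & Trajectory length and number of actions.\\
$R(s,v),\ F(s)$ & Reward of continuation $v$ from $s$, and its sum over $v$.\\
$\ph,\ \mu_t,\ \nu_t$ & Target laws of the trajectory, of $s_t$, and of $v_t$.\\
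$W,\ C,\ \lambda$ & Width, coverage constant, and exposure.\\
$m,\ N$ & Buffer size and budget per buffer state.\\
$w_t^+,\ w_t$ & Weights of continuations before and after thinning.\\
$\Fh,\ Z,\ D$ & Learned flow, learned partition function, and flow error.\\
$G_t,\ \eta_K$ & Sum of the buffer's continuation laws, and uncovered mass.\\
$Q$ & Output law of the resampled sampler or tree sweep, given the buffer.\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Propositions and Theorems}\label{app:proofs}

\noindent\textbf{Proposition~\ref{prop:width}.} \textit{(Rewards of small width).}

\begin{proof}
Fix $t$ and let $H(v)=\sum_sR(s,v)$. The sum in \eqref{eq:width} equals
\begin{equation}\label{eq:frob}
\sum_{s,v}\frac{R(s,v)^2}{F(s)H(v)} .
\end{equation}

(a) This is the squared Frobenius norm of the matrix $R(s,v)/\sqrt{F(s)H(v)}$, with zero
columns removed. That matrix has rank at most $r$. Its operator norm is at most one, because
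Cauchy--Schwarz gives, for all functions $f$ and $g$,
\[
\Big(\sum_{s,v}R(s,v)f(s)g(v)\Big)^2\le\sum_sF(s)f(s)^2\,\sum_vH(v)g(v)^2 .
\]
So the squared Frobenius norm is at most $r$.

(b) Let $F_j,H_j$ be the row and column sums for $R_j$. At each $(s,v)$, omitting zero terms,
\[
\Big(\sum_jR_j\Big)^2\le\Big(\sum_j\frac{R_j^2}{F_jH_j}\Big)\sum_jF_jH_j
\le\Big(\sum_j\frac{R_j^2}{F_jH_j}\Big)FH .
\]
Divide by $FH$ and sum over $(s,v)$.

(c) Each numerator in \eqref{eq:frob} grows by a factor of at most $\kappa^2$, and no
denominator decreases.

(d) The sum equals $\E_{\ph}[\ph(v_t\mid s_t)/\nu_t(v_t)]$. Every block that is not split at
$t$ cancels from the ratio.
\end{proof}

The next lemma analyzes one thinning step. We state it abstractly so that it also applies
to the tree sweep.

\begin{lemma}[One thinning step]\label{lem:thin}
Let $R_1,\dots,R_m$ be fixed nonnegative functions on a finite set, with sums $F_i>0$, and
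put $G=\sum_iR_i/F_i$. Let $w^+$ be a random nonnegative function with $\E w^+(v)=1$ for all
$v$. Thin it to $w$ as in Algorithm~\ref{alg:sweep}, with $R_i(v)$ in place of $R(s_t^i,v)$.
Then $\E w(v)=1$ for all $v$. For every fixed $h\ge0$ and $K>0$,
\[
\E\Big|\sum_v\big(w(v)-w^+(v)\big)h(v)\Big|
\le\sqrt{\frac{mK\|h\|_1}{N}}+2\,\|(h-KG)_+\|_1 .
\]
\end{lemma}

\begin{proof}
Since $p>0$ on the support of $w^+$, we have $\E[w\mid w^+]=w^+$, and so $\E w=1$.

Split $h=h_1+h_2$ with $h_1=\min\{h,KG\}$ and $h_2=(h-KG)_+$. The contribution of $h_2$ is at
most $\E\sum_v(w+w^+)h_2=2\|h_2\|_1$.

For $h_1$, put $F_i^+=\sum_vw^+(v)R_i(v)$ and $\Gamma=\sum_iF_i^+/F_i$. Then $\E\Gamma=m$ and
$F_i^+\le\Gamma F_i$. Consider $v$ with $w^+(v)h_1(v)>0$ and $p(v)<1$. Every $i$ with
$R_i(v)>0$ has $F_i^+>0$, and there is at least one such $i$. Therefore
\[
p(v)\ge\frac{Nw^+(v)G(v)}{\Gamma}\ge\frac{Nw^+(v)h_1(v)}{K\Gamma}.
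\]
Given $w^+$, the terms $(w(v)-w^+(v))h_1(v)$ are independent and centered. They vanish unless
$v$ is of the kind just considered. So the conditional variance of their sum is at most
\[
\sum_{v:\ w^+h_1>0,\ p<1}\frac{w^+(v)^2h_1(v)^2}{p(v)}\le\frac{K\Gamma}{N}\sum_vw^+(v)h_1(v).
\]
Apply Jensen's inequality given $w^+$, and then Cauchy--Schwarz. The contribution of $h_1$ is
at most
\[
\sqrt{\frac KN}\;\E\sqrt{\Gamma\sum_vw^+h_1}
\le\sqrt{\frac KN\,\E\Gamma\;\E\sum_vw^+h_1}\le\sqrt{\frac{mK\|h\|_1}{N}} .\qedhere
\]
\end{proof}

By backward induction, for every fixed buffer, $\E w_t(v)=\E w_t^+(v)=1$ for all $t$ and
$v$. So Lemma~\ref{lem:thin} applies at each layer $1\le t<L$ with $G=G_t$, and $\E Z=Z^*$.

\bigskip
\noindent\textbf{Theorem~\ref{thm:any}.} \textit{(Buffer-to-TV bound). For any buffer,
$\E D\le2\eta_K+L\sqrt{mK/N}$.}

\begin{proof}
For $s\in\mathcal S_t$ with $t<L$, let $F^+(s)=\sum_vw_t^+(v)R(s,v)$. By \eqref{eq:rec},
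$F^+(s)=\sum_aP_B(s,sa)\Fh(sa)$, where $a$ ranges over the actions available at $s$. Hence
\begin{equation}\label{eq:edge}
F^+(s)\,P_F(s,sa)=P_B(s,sa)\,\Fh(sa).
\end{equation}
This also holds when $F^+(s)=0$, since both sides then vanish. Define
\[
\Phi_t(\tau)=\prod_{j<t}P_B(s_j,s_{j+1})\cdot\Fh(s_t)\cdot\prod_{j\ge t}P_F(s_j,s_{j+1}).
\]
Then $\Phi_0(\tau)=ZP_F(\tau)$ and $\Phi_L(\tau)=R(\tau)$. By \eqref{eq:edge}, $\Phi_{t+1}$ is
obtained from $\Phi_t$ by replacing $\Fh(s_t)$ with $F^+(s_t)$. For a fixed $s_t$, the
backward product sums to one over prefixes, and the forward product sums to one over
continuations. Therefore
\[
\|\Phi_t-\Phi_{t+1}\|_1=\sum_{s\in\mathcal S_t}|\Fh(s)-F^+(s)| .
\]
This is zero for $t=0$. Using $R(s,v)=Z^*\mu_t(s)\ph(v\mid s)$, we get
\[
D\le\sum_{t=1}^{L-1}\sum_{s\in\mathcal S_t}\mu_t(s)
\Big|\sum_v\big(w_t(v)-w_t^+(v)\big)\ph(v\mid s)\Big| .
\]
Apply Lemma~\ref{lem:thin} to each term with $h=\ph(\cdot\mid s)$, and use \eqref{eq:TVD}.
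\end{proof}

\noindent\textbf{Theorem~\ref{thm:main}.} \textit{(Polynomial-time training from a finite
buffer). With width $W$ and exposure $\lambda$, $\E D\le9LW/\lambda+L\sqrt{m/N}$.}

\begin{proof}
By Theorem~\ref{thm:any} with $K=1$, it suffices to show that each layer contributes at most
$9W/(2\lambda)$ to $\E\eta_1$. Fix $t$ and drop it from the notation. Continuations with
$\nu(v)=0$ contribute nothing, so we omit them. Put $M(v)=\sum_s\mu(s)\ph(v\mid s)^2$. The
definition of width gives
\begin{equation}\label{eq:MW}
\sum_v\frac{M(v)}{\nu(v)}\le W .
\end{equation}

We first show that $G(v)$ is rarely much smaller than $\lambda\nu(v)$. Let $\theta_i$ be the
type of $s^i$, and write $\rho_i(\theta)$ for its conditional law. Define recursively
\[
\xi_i(\theta)=\min\Big\{\rho_i(\theta),\ \lambda\mu(\theta)-\sum_{j<i}\xi_j(\theta)\Big\}.
\]
The function $\xi_i$ is determined before $\tau^i$ is drawn, and $0\le\xi_i\le\rho_i$. By the
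exposure assumption, $\sum_i\xi_i(\theta)=\lambda\mu(\theta)$. Let
\[
S(v)=\sum_{i=1}^m\frac{\xi_i(\theta_i)}{\rho_i(\theta_i)}\,\ph(v\mid\theta_i)\ \le\ G(v).
\]
The conditional means of the summands add up to exactly $\lambda\nu(v)$. Their conditional
second moments add up to at most
$\sum_{i,\theta}\xi_i(\theta)\ph(v\mid\theta)^2=\lambda M(v)$. Martingale differences are
orthogonal, so $\E(S(v)-\lambda\nu(v))^2\le\lambda M(v)$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\Pr\big[G(v)<\lambda\nu(v)/2\big]\le\frac{4M(v)}{\lambda\nu(v)^2}.
\end{equation}

For $y\ge0$ and $b>0$ we have $(y-b)_+\le y^2/(4b)$. Taking $b=\lambda\nu(v)/2$ gives
\[
\big(\ph(v\mid s)-G(v)\big)_+\le\frac{\ph(v\mid s)^2}{2\lambda\nu(v)}
+\ph(v\mid s)\,\mathbf 1\{G(v)<\lambda\nu(v)/2\}.
\]
Average over $s\sim\mu$ and take expectations using \eqref{eq:cheb}. The result is at most
$(\tfrac12+4)M(v)/(\lambda\nu(v))$. Summing over $v$ with \eqref{eq:MW} proves
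\eqref{eq:main}.

For the second statement, backward sampling from $\rho\ge\pit/C$ gives a trajectory law that
is at least $\ph/C$. So $\lambda=m/C$, and each term of \eqref{eq:main} is at most
$\varepsilon/2$. The expected number of evaluations is at most
$Lqm(mN+1)=O(qL^3m^3/\varepsilon^2)$.
\end{proof}

\noindent\textbf{Theorem~\ref{thm:lower}.} \textit{(Matching lower bounds).}

\begin{proof}
In both parts we draw the reward at random and bound the average error from below.

(a) Let $b=\lfloor L/\ell\rfloor$, $k=W-1$ and $\gamma=12\varepsilon/b<1$. Suppose that
$m\le Ckb/(24\varepsilon)$. Split the first $b\ell$ bits into blocks $x_1,\dots,x_b$ of length
$\ell$. Draw independent uniform words $z_{jr}\in\{0,1\}^\ell$ for $j\le b$ and $r\le k$, and
set
\[
R(x)=\prod_{j=1}^b\Big((1-\gamma)2^{-\ell}+\frac\gamma k\sum_{r=1}^k\mathbf 1\{x_j=z_{jr}\}\Big),
\qquad \rho=\frac1C\,\pit+\Big(1-\frac1C\Big)\mathrm{Unif}.
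\]
This reward is positive and has rank at most $k+1$ at every cut, so its width is at most $W$.
Under $\pit$, each block independently selects a uniform index $r$ with probability $\gamma$
and copies $z_{jr}$. Otherwise the block is uniform.

Generate the buffer by these choices. Call $(j,r)$ \emph{seen} if some draw came from the
$\pit$ component and selected $r$ in block $j$. This has probability at most
$m\gamma/(Ck)\le1/2$. Let $u_j$ be the fraction of unseen indices in block $j$. Let $U$ be the
set of strings with $x_j=z_{jr}$ for some unseen $(j,r)$. Since $\gamma\sum_ju_j\le1$,
\[
\pit(U)\ge1-\prod_j(1-\gamma u_j)\ge1-e^{-\gamma\sum_ju_j}\ge\frac\gamma2\sum_ju_j .
\]
Hence $\E\,\pit(U)\ge\gamma b/4=3\varepsilon$.

Now condition on the choices, the seen words, the buffer, and all randomness used in training
and in generating one sample. The unseen words remain independent and uniform. Let $R^0$ be
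$R$ with the unseen terms deleted, and run training and generation with $R^0$. The at most $T$
queries and the output are determined by the conditioning. The probability that one of them
lies in $U$ is at most $(T+1)bk2^{-\ell}\le\varepsilon$. Outside $U$ we have $R=R^0$, so except
on this event the run with $R$ is identical and its output is not in $U$. Thus
$\E P_T(U)\le\varepsilon$, and
\[
\E\,\TV(P_T,\pit)\ge\E\big[\pit(U)-P_T(U)\big]\ge2\varepsilon .
\]
This contradicts the guarantee of the learner.

(b) For each $u\in\{0,1\}^{L-1}$, independently let $(R(u0),R(u1))$ be $(1,3)$ or $(3,1)$ with
equal probability. Then $\pit(x)\in\{\frac12,\frac32\}\cdot2^{-L}$, and the first $L-1$ bits
are uniform. For $t<L$ we have $\ph(v\mid s)\le\frac32\,2^{t-L}$ and
$\nu_t(v)\ge\frac12\,2^{t-L}$. So the width is at most $3$.

Reveal the pair at every $u$ that occurs in a draw or in a training query. There are at most
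$m+T$ of these. Condition on this information and on the learner's view. Then $P_T$ is fixed,
since the sampler does not call the reward, while each remaining pair is still uniform. Each
string $x$ with an unrevealed prefix has $\E|P_T(x)-\pit(x)|\ge2^{-L-1}$. There are at least
$2^L-2(m+T)$ such strings. Summing over them and dividing by two gives the claim.
\end{proof}

For the next two theorems we need a covering lemma for a part $\sigma$ of the target, and a
bound on the effect of normalization.

\begin{lemma}[Covering a low-width part]\label{lem:cover}
Let $\pi$ and $\pi'$ be laws of a pair $(s,v)$ on a finite set. Let $\mu>0$ be the first
marginal of $\pi$, let $\mu',\nu'$ be the marginals of $\pi'$, and assume
$\sum\pi'^2/(\mu'\nu')\le W$. Let $\rho$ be a law of $s$. Suppose that
$0\le\sigma\le\min\{\pi,\pi'\}$ and $\sum_v\sigma(s,v)\le C\rho(s)$ for all $s$. Draw
$s^1,\dots,s^m$ independently from $\rho$, and put $G(v)=\sum_i\pi(v\mid s^i)$. Then
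\[
\E\sum_{s,v}\big(\sigma(s,v)-\mu'(s)G(v)\big)_+\le5\zeta,\qquad\zeta=(CW/m)^{1/3}.
\]
\end{lemma}

\begin{proof}
Put $\lambda=m/C$, so that $\lambda\zeta^3=W$. Delete from $\sigma$ every row $s$ with
$C\rho(s)<\zeta\max\{\mu(s),\mu'(s)\}$. This removes mass at most $2\zeta$. Call the remainder
$\sigma^\circ$, with second marginal $\sigma^\circ(v)$, and let
\[
S(v)=\sum_{i=1}^m\frac{\sigma^\circ(s^i,v)}{C\rho(s^i)} .
\]
On the remaining rows, $C\rho\ge\zeta\mu$ and $C\rho\ge\zeta\mu'$. Therefore
\[
\zeta S(v)\le G(v),\qquad\E S(v)=\lambda\sigma^\circ(v),\qquad
\operatorname{Var}S(v)\le\frac\lambda\zeta\sum_s\frac{\pi'(s,v)^2}{\mu'(s)} .
\]
Let $\phi(v)=\min\{1,S(v)/(\lambda\sigma^\circ(v))\}$, with $\phi(v)=1$ if $\sigma^\circ(v)=0$.
By Cauchy--Schwarz with weights $\nu'$,
\begin{equation}\label{eq:phi}
\E\sum_v\sigma^\circ(v)\big(1-\phi(v)\big)\le\frac1\lambda\sum_v\sqrt{\operatorname{Var}S(v)}
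\le\sqrt{\frac W{\lambda\zeta}}=\zeta .
\end{equation}

Call $(s,v)$ \emph{regular} if $\sigma^\circ(v)\ge\zeta\nu'(v)$ and
$\pi'(s,v)\le\lambda\zeta^2\mu'(s)\nu'(v)$. The first condition fails on $\sigma^\circ$-mass at
most $\zeta$. By Markov's inequality under $\pi'$, the second fails on mass at most
$W/(\lambda\zeta^2)=\zeta$. On a regular pair,
\[
\phi(v)\sigma^\circ(s,v)\le\phi(v)\,\lambda\zeta\,\mu'(s)\sigma^\circ(v)
\le\zeta\mu'(s)S(v)\le\mu'(s)G(v).
\]
So on regular pairs $(\sigma^\circ-\mu'G)_+\le(1-\phi)\sigma^\circ$, and \eqref{eq:phi} applies.
The deleted, irregular and regular parts contribute at most $2\zeta$, $2\zeta$ and $\zeta$.
\end{proof}

\begin{lemma}[Normalization]\label{lem:norm}
Let $0\le X\le Y$ be random variables with $\E Y=1$, and let $y\ge0$. With $0/0=0$,
\[
\E[X/Y]\ge y-2\,\E|X-y| .
\]
\end{lemma}

\begin{proof}
We have $X/Y+yY\ge2\sqrt{yX}\ge2\min\{X,y\}\ge2y-2|X-y|$, also when $Y=0$. Take expectations.
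\end{proof}

\noindent\textbf{Theorem~\ref{thm:agnostic}.} \textit{(Recovery of every covered low-width
part).}

\begin{proof}
Let $\sigma=\min\{\ph,\pi',C\rho\}$ and $\zeta=(CW/m)^{1/3}$. For each $t$, the marginal of
$\sigma$ on $(s_t,v_t)$ satisfies the hypotheses of Lemma~\ref{lem:cover}. Write $\sigma_t(v)$
for the marginal on $v_t$. The positive part is subadditive and $\sum_s\mu'(s)=1$, so the
lemma gives $\E\sum_v(\sigma_t(v)-G_t(v))_+\le5\zeta$. On the support of $\sigma$, define
\[
\tilde\sigma(\tau)=\sigma(\tau)\prod_{t=1}^{L-1}\min\Big\{1,\frac{G_t(v_t)}{\sigma_t(v_t)}\Big\},
\]
and let $\tilde\sigma=0$ elsewhere. Then $\E\|\sigma-\tilde\sigma\|_1\le5L\zeta$, and the
marginal of $\tilde\sigma$ on $v_t$ is at most $G_t$ for $1\le t<L$.

Now fix the buffer and a set $A$ of trajectories. Put
$X_t=\sum_{\tau\in A}\tilde\sigma(\tau)w_t(v_t)$. Then $X_L=\tilde\sigma(A)$ and $X_0=X_1$. For
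$1\le t<L$,
\[
X_t-X_{t+1}=\sum_v\big(w_t(v)-w_t^+(v)\big)h(v),\qquad
h(v)=\tilde\sigma(A\cap\{v_t=v\})\le G_t(v).
\]
Lemma~\ref{lem:thin} with $K=1$ gives $\E|X_0-\tilde\sigma(A)|\le L\sqrt{m/N}$.

Let $Y=Z/Z^*=\sum_\tau\ph(\tau)w_0(\tau)$, which has mean one. Since $\tilde\sigma\le\ph$, we
have $X_0\le Y$ and $Q(A)\ge\E[X_0/Y]$. By Lemma~\ref{lem:norm},
\[
Q(A)\ge\tilde\sigma(A)-2L\sqrt{m/N}.
\]
The set $A=\{\tau:\sigma(\tau)>Q(\tau)\}$ depends only on the buffer, so we may choose it. This
gives $\sum_\tau(\sigma-Q)_+\le\|\sigma-\tilde\sigma\|_1+2L\sqrt{m/N}$. Averaging over the buffer
proves \eqref{eq:agnostic}.

If $C\rho\ge\ph$, then $\sigma=\min\{\ph,\pi'\}$, and
\[
\TV(Q_T,\pit)\le\sum_\tau(\ph-Q)_+\le\TV(\ph,\pi')+\sum_\tau(\sigma-Q)_+ .
\]
With the stated $m$ and $N$, the last sum has expectation at most $\varepsilon$. Take the
infimum over $\pi'$.
\end{proof}

\noindent\textbf{Theorem~\ref{thm:tree}.} \textit{(Tree-structured objects).}

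\begin{proof}
Given the buffer, disjoint subtrees use independent randomness. By induction and
Lemma~\ref{lem:thin}, all weights have mean one at every point. The support of $w_I^+$ has
expected size at most $\max\{q,(mN+1)^2\}$, and there are fewer than $2L$ nodes. This gives the
bound on reward calls.

Let $\sigma=\min\{\pit,\pi',C\rho\}$ and $\zeta=(CW/m)^{1/3}$. For a non-root node $I$, let
$\mu'_I$ be the law of $x_{I^c}$ under $\pi'$, and let
$G_I(v)=\sum_i\pit(x_I=v\mid x_{I^c}=x^i_{I^c})$. Define
\[
\tilde\sigma(x)=\min\Big\{\sigma(x),\ \min_I\mu'_I(x_{I^c})\,G_I(x_I)\Big\}.
\]
Applying Lemma~\ref{lem:cover} at each non-root node gives
$\E\|\sigma-\tilde\sigma\|_1\le10L\zeta$.

Fix the buffer and a set $A\subseteq\mathcal X$. Process the non-root nodes one at a time, with
children before parents. At each stage the maximal processed nodes are disjoint. Put
\[
X=\sum_{x\in A}\tilde\sigma(x)\prod_{J\text{ maximal processed}}w_J(x_J).
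\]
Initially $X=\tilde\sigma(A)$. At the end, the product is the root weight $w^+(x)$.

Processing $I$ changes $X$ by $\sum_v(w_I(v)-w_I^+(v))h(v)$, where
\[
h(v)=\sum_{x\in A:\ x_I=v}\tilde\sigma(x)\,\omega(x_{I^c})
\]
and $\omega$ is the product of the weights of the maximal processed nodes disjoint from $I$. The
function $\omega$ has mean one at every point and is independent of the randomness in the subtree
of $I$. By the definition of $\tilde\sigma$, we have $h\le KG_I$ with
$K=\sum_s\mu'_I(s)\omega(s)$. Here $\E K=1$ and $\E\|h\|_1\le1$. Apply Lemma~\ref{lem:thin} given
$\omega$ (if $K=0$ there is no change), and then Cauchy--Schwarz. The expected absolute change is
at most
\[
\sqrt{m/N}\;\E\sqrt{K\|h\|_1}\le\sqrt{m/N}.
\]
So the final value satisfies $\E|X-\tilde\sigma(A)|\le2L\sqrt{m/N}$.

Lemma~\ref{lem:norm} with $Y=\sum_x\pit(x)w^+(x)$ gives $Q(A)\ge\tilde\sigma(A)-4L\sqrt{m/N}$.
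Take $A=\{\sigma>Q\}$ and average over the buffer.
\end{proof}

\noindent\textbf{Corollary~\ref{cor:cert}.} \textit{(The certificate is attained).}

\begin{proof}
If $\mathcal L_{TB}(\tau)>c^2$, then
\[
|ZP_F(\tau)-R(\tau)|\ge(1-e^{-c})R(\tau)\ge cR(\tau)/2 .
\]
So this event has $\ph$-probability at most $2D/c$. By \eqref{eq:TVD}, it has $P_F$-probability
at most $2D/c+D\le3D/c$.

Adding $|ZP_F(\tau)-R(\tau)|/c$ to both flows makes the ratio of the larger to the smaller at
most $1+c\le e^c$. Hence $\sum_\tau\delta_c(\tau)\le DZ^*/c$. Taking expectations proves the three
bounds.

Now let $c=d/6$. By a union bound over the $2n$ trajectories,
$\Pr[\hat c>c]\le5n\varepsilon/c\le\alpha$. If $\hat c\le c$, then
$\mathcal B\le e^{d/3}-1+d/2\le d$.
\end{proof}

\noindent\textbf{Proposition~\ref{prop:compile}.} \textit{(Compiling the policy).}

\begin{proof}
Fix the trained weights, and let $y_t^1,\dots,y_t^n$ be the states of the rollouts at step $t$.
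Put $B_L=\{\varnothing\}$. For $t=L-1,\dots,0$, let
\[
E_t=\{av:\ a\in\Sigma,\ v\in B_{t+1}\cup\operatorname{supp}w_{t+1}\}.
\]
Let $B_t\subseteq E_t$ index a basis of the column space of the matrix
$[R(y_t^j,v)]_{j\le n,\,v\in E_t}$. Then $|B_t|\le r$. Store the linear relations that express the
other columns in this basis, and store $(R(s_0,v))_{v\in B_0}$.

Suppose that the row $R(s,\cdot)$ lies in the span of the rows $R(y_t^j,\cdot)$. Then it satisfies
the same relations, so its values on $B_t$ determine its values on $E_t$. These determine
$P_F(s,\cdot)$, because $P_B(s,sa)\Fh(sa)=\sum_vw_{t+1}(v)R(s,av)$. By \eqref{eq:rec} they also
determine the values of $R(sa,\cdot)$ on $B_{t+1}$. The compiled policy performs these updates at
every step, and acts uniformly if they do not yield a valid probability vector.

The two policies can be coupled to agree until the first state whose row is outside the span.
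Among $n+1$ vectors in a space of dimension at most $r$, at most $r$ lie outside the span of the
others. By exchangeability, a fresh rollout of $P_F$ is outside the span at a given step with
probability at most $r/(n+1)$. A union bound over the $L$ steps completes the proof.
\end{proof}

\end{document}
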